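\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\allowdisplaybreaks

\begin{document}

\title{Differential Entropy Rate Estimation for Stationary Gaussian Processes with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential entropy rate of a stationary process is the limit of its conditional entropies, and in practice it must be estimated from a single sample path. Many estimators converge slowly when the process is long range dependent (LRD). Must an estimator of the entropy rate do so as well?

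In this paper we answer this question for Gaussian processes. We construct a single estimator whose mean absolute error from $n$ observations is at most $C(n^{-1/2}+E_n/n)$ for every zero mean stationary Gaussian process with finite entropy rate. Here $E_n$ is the excess entropy of a block of length $n$, $C$ is an absolute constant, and nothing else is assumed about the spectrum. We then show that the bound is minimax optimal, up to a constant, on each class $\{E_n\le S\}$. On the class where the $k$th conditional entropy is within $k^{-\beta}$ of its limit for all $k$, the minimax rate is $n^{-\min(\beta,1/2)}$. Finally, when $\beta>1/2$, a version of the estimator with fewer lags is asymptotically normal with variance $1/(2n)$, which is optimal even for white noise. This covers Fractional Gaussian Noise and stationary invertible ARFIMA processes, for every Hurst parameter in $(0,1)$.
\end{abstract}

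\section{Introduction}

The entropy rate $h$ of a stationary process measures the uncertainty that remains in an observation once the whole past is known. A finite record contains only part of that past. The missing part is of most concern for long range dependent (LRD) processes, which are used as models in hydrology, data networks and economics, and for which even the sample mean converges more slowly than $n^{-1/2}$ \citep{beran}.

An information theoretic description of memory is given by the convergence of the conditional entropy $h_k=h(X_k|X_{k-1},\ldots,X_1)$ to $h$, and by the accumulated excess $E_n=\sum_{k\le n}(h_k-h)$ \citep{crutchfield,li,ding}. \citet{feutrill} studied these quantities for LRD Gaussian processes, and asked whether the slow convergence typical of LRD also affects estimators of entropy. Their results concern the deterministic sequence $h_k$, whose behaviour is now known precisely for the standard models \citep{inoue,chigansky}. An estimator, however, does not know $h_k$. It must learn the dependence from the same $n$ observations, and there are as many unknown covariances as data points. So we ask, \textit{``Can the entropy rate be estimated as quickly as the entropy of a block converges to it?''}

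For a Gaussian process the problem is to estimate the logarithm of the innovation variance, and it has a long history. Estimators based on the log-periodogram were developed by \citet{davis} and \citet{hannan}; see also \citet{walden} and \citet{fay}. Parametric LRD models can be estimated at rate $n^{-1/2}$ \citep{fox,dahlhaus}, and long autoregressions have been analysed for fractional and non-invertible processes \citep{poskitt}. The convergence rates that we know of depend on conditions such as smoothness of the spectral density, bounds on it, or singularities of a prescribed form. Methods of this kind face two difficulties. A large spectral peak leaks into the periodogram at all other frequencies, and a fitted autoregression cannot be consistent in general once its order is proportional to $n$.

This paper shows that no such conditions are needed. We construct an estimator $\hat h_n$ such that
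\begin{equation}\label{eq:intro}
 \E|\hat h_n-h|\le C\left(\frac1{\sqrt n}+\frac{E_n}{n}\right)
\end{equation}
for every $n$ and every zero mean stationary Gaussian process with $h>-\infty$, where $C$ is an absolute constant (Theorem~\ref{thm:main}). The spectrum may have poles, zeros, discontinuities and a singular part. Since $E_n/n=h(X_1,\ldots,X_n)/n-h$, the second term is the error that would be made by someone who was told the exact entropy of the sample. The estimator is the log-determinant of a sample covariance matrix, centred by its mean under white noise. For independent Gaussian vectors such a centring removes the bias exactly \citep{cai}. Here the vectors are overlapping windows of one path, and the main task is to prove that the effect of all the dependence is bounded by the excess entropy.

We also show that \eqref{eq:intro} is optimal. The minimax error over the processes with $E_n\le S$ is of order $n^{-1/2}+S/n$. Given a non-increasing sequence $r_k$, the rate $n^{-1/2}$ can be attained over the processes with $h_k-h\le r_k$ if and only if $r_k=O(k^{-1/2})$ (Theorem~\ref{thm:minimax}).

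Finally, we return to LRD. Fractional Gaussian Noise (FGN) and ARFIMA processes have $h_k-h=O(1/k)$, well inside this boundary. Their entropy rates can be estimated, without knowledge of the model, with the same asymptotic variance as that of white noise (Theorem~\ref{thm:clt}). The Hurst parameter appears neither in the exponent nor in the leading constant.

\section{Background}

Throughout, $\{X_t\}_{t\in\mathbb Z}$ is a real stationary Gaussian process. It has mean zero except in Corollary~\ref{cor:mean}. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

\subsection{Long range dependence}

\begin{definition}
A stationary process with spectral density $f$ is long range dependent, with Hurst parameter $H\in(1/2,1)$, if $f(\lambda)/|\lambda|^{1-2H}$ has a finite positive limit as $\lambda\to0$.
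\end{definition}

The common models are defined for all $H\in(0,1)$ and have the form
\begin{equation}\label{eq:lrd}
 f(\lambda)=|1-e^{i\lambda}|^{1-2H}f_0(\lambda).
\end{equation}
For a stationary invertible ARFIMA process, $f_0$ is an ARMA spectral density. For FGN it is a multiple of $|1-e^{i\lambda}|^{2H+1}\sum_j|\lambda+2\pi j|^{-2H-1}$ \citep{beran}. In both cases $f_0$ is positive and Lipschitz on the circle.

\subsection{Entropy rate}

Let $\sigma_k^2=\Var(X_k|X_{k-1},\ldots,X_1)$. These variances decrease to the innovation variance $\sigma^2$, and
\[
 h_k=\tfrac12\log(2\pi e\sigma_k^2),\qquad h=\lim_{k\to\infty}h_k=\tfrac12\log(2\pi e\sigma^2).
\]
We always assume that $h>-\infty$, that is, $\sigma>0$. Kolmogorov's formula states that $\log\sigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log(2\pi f)\,d\lambda$, where $f$ is the density of the absolutely continuous part of the spectral measure. See \citet{brockwell} for this theory, and \citet{babayan} for a survey of the convergence of $\sigma_k$.

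\begin{definition}
The excess entropy of a block of length $n$ is
\[
 E_n=\sum_{k=1}^n(h_k-h)=\sum_{k=1}^n\log\frac{\sigma_k}{\sigma}
 =\frac12\log\frac{\det K^{(n)}}{\sigma^{2n}},
\]
where $K^{(n)}$ is the covariance matrix of $X_1,\ldots,X_n$.
\end{definition}

The sequence $E_n$ is non-decreasing, and $E_n/n$ decreases to zero. The limit $E_\infty$ is the mutual information between past and future \citep{ding,feutrill}. We also use the standardised innovations
\[
 \epsilon_t=\sigma^{-1}\big(X_t-\E[X_t|X_s,\ s<t]\big).
\]
They are independent $\mathcal N(0,1)$ variables, jointly stationary with $X$, and $\epsilon_t$ is independent of $\{X_s,s<t\}$.

\subsection{Gaussian and subharmonic inequalities}

We use three standard tools.

\begin{itemize}
\item \emph{Moment comparison} \citep[Chapter 5]{janson}. If $W$ is a polynomial of degree at most four in jointly Gaussian variables, then $\|W\|_4\le C\|W\|_1$.

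\item \emph{The Poincar\'e inequality} \citep{bogachev}. If $\Psi$ is a real function of a standard Gaussian vector, and $\Psi$ and its weak gradient are square integrable, then $\Var\Psi\le\E|\nabla\Psi|^2$. Our functions will be smooth outside an algebraic set of real codimension at least two. Almost every line parallel to an axis misses such a set, so their ordinary gradient, when square integrable, is the weak gradient.

\item \emph{Subharmonicity} \citep{hormander}. The logarithm of a sum of squared moduli of holomorphic functions is plurisubharmonic, and so is subharmonic along every holomorphic curve. The mean of a subharmonic function over a circle is non-decreasing in the radius, and is at least the value at the centre. A continuous plurisubharmonic function on $\mathbb C^m$ that depends only on the real parts of its arguments is convex.
\end{itemize}

A standard complex Gaussian vector has independent entries, whose real and imaginary parts are independent $\mathcal N(0,1/2)$ variables.

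\section{Entropy rate estimator for stationary Gaussian processes}

Let $n=2m$ be even. We fold the two halves of the sample, and of the innovations, into complex sequences,
\[
 Z_t=\frac{X_t+iX_{t+m}}{\sqrt2},\qquad
 \eta_t=\frac{\epsilon_t+i\epsilon_{t+m}}{\sqrt2},\qquad 1\le t\le m.
\]
The vector $Z$ is observed, and $\eta$ is a standard complex Gaussian vector. Choose a number of lags $p$ with
\begin{equation}\label{eq:p}
 1\le p\le m/10^4=n/20000,
\end{equation}
and put $N=m-p+1$, so that $m/2\le N\le m$. For $z\in\mathbb C^m$ define an $N\times p$ Toeplitz matrix and its log-determinant by
\[
 T(z)=\frac1{\sqrt N}\big(z_{t-j}\big)_{p\le t\le m,\ 0\le j<p},
 \qquad F(z)=\log\det\big(T(z)^*T(z)\big).
\]
As the logarithm of a non-zero polynomial, $F$ has finite moments under every non-degenerate Gaussian law.

\begin{definition}
With $\kappa=\E F(\eta)$, the estimator with $p$ lags is
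\[
 \hat h_{n,p}=\frac12\log(2\pi e)+\frac{F(Z)-\kappa}{2p}.
\]
If $n$ is odd, the last observation is discarded. We write $\hat h_n$ for this estimator with $p=\lfloor n/20000\rfloor$. For $n<20000$ we set $\hat h_n=\frac12\log(2\pi eX_1^2)$.
\end{definition}

The number $\kappa$ depends only on $n$ and $p$, and can be found by simulation. The reason for folding the sample is that the law of $\eta$, unlike that of real noise, is invariant under multiplication by $e^{i\phi}$ and under the modulations $(M_\theta z)_t=e^{it\theta}z_t$. The function $F$ has the same symmetries.

\begin{lemma}\label{lem:F}
The function $F$ is plurisubharmonic, and
\[
 F(\zeta z)=F(z)+p\log|\zeta|^2,\qquad F(M_\theta z)=F(z).
\]
If $T$ and $\Delta$ are $N\times p$ matrices and $G=T^*T$ is invertible, then, with $T^+=G^{-1}T^*$,
\begin{equation}\label{eq:tangent}
 \log\det\big((T+\Delta)^*(T+\Delta)\big)
 \le\log\det G+2\re\tr(T^+\Delta)+\tr(\Delta G^{-1}\Delta^*).
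\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $e^F$ is the sum of the squared moduli of the $p\times p$ minors of $T(z)$, which are homogeneous of degree $p$. Modulation multiplies $T(z)$ on each side by a diagonal unitary matrix. Finally, \eqref{eq:tangent} is the inequality $\log\det A\le\tr A-p$ for $A=G^{-1/2}(T+\Delta)^*(T+\Delta)G^{-1/2}$.
\end{proof}

\section{Properties of the estimator for white Gaussian noise}

In this section and the next we assume \eqref{eq:p}, and write $T=T(\eta)$, $G=T^*T$ and $T^+=G^{-1}T^*$. To make use of \eqref{eq:tangent} we need to control $G^{-1}$.

\subsection{Inverse of the sample covariance matrix}

A bound on $\|G^{-1}\|$ would not be enough, because normalised random Toeplitz matrices of fixed aspect ratio have singular values close to zero \citep{onatski}. We bound the inverse one frequency at a time.

For a polynomial $Q(z)=\sum_jQ_jz^j$, let $(Q\eta)_t=\sum_jQ_j\eta_{t-j}$. For $k=1,2,3$ and $\deg Q<kp$, define the random seminorm
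\[
 [Q]_k^2=\frac pN\sum_{t=kp}^m|(Q\eta)_t|^2 .
\]
If the polynomials $R_j$ have degree at most $p$ and $\sum_j|R_j|^2\le1$ on the unit circle, then
\begin{equation}\label{eq:filter}
 \sum_j[R_jQ]_{k+1}^2\le[Q]_k^2,\qquad k=1,2.
\end{equation}
To see this, apply the filters $R_j$ to the sequence $(Q\eta)_t\mathbf 1_{\{kp\le t\le m\}}$, use Parseval's identity, and keep only the outputs at times $(k+1)p\le t\le m$.

We first show that a fixed filter is very unlikely to have a small output.

\begin{lemma}\label{lem:small}
Let $s$ be an integer larger than an absolute constant, and put $\delta=2^{-s}$ and $r=\min(s,p)$. If $\deg S<3p$ and $S(1)=1$, then
\[
 \Prob\big([S]_3\le2\delta^{1/2}\big)\le\delta^{50r}.
\]
\end{lemma}

\begin{proof}
The variables $y_t=\sqrt p\,(S\eta)_t$, $3p\le t\le m$, are a segment of a stationary complex Gaussian moving average. Their covariances vanish at lags $3p$ and above. By the Cauchy--Schwarz inequality, $\E|y_t|^2=p\sum_j|S_j|^2\ge1/3$.

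Let $g=24\lceil p/r\rceil$, so that $24p/r\le g\le48p/r$ and $g\le24p$. The range of $t$ contains $g$ disjoint arithmetic progressions of step $g$, each with $J=\lfloor(m-3p+1)/g\rfloor$ terms. We have $Jg\ge m-27p\ge m/2$, and hence $J\ge mr/(96p)\ge100r$.

Along one progression the spectral density is a trigonometric polynomial of degree at most $3p/g\le r/8$. By the Fej\'er--Riesz theorem the subsequence is a moving average whose polynomial $A$ has degree at most $r/8$ and no zeros in the open unit disc. Factorising $A$ gives $|A|\le2^{r/8}|A(0)|$ on the circle, so
\[
 |A(0)|^2\ge4^{-r/8}/3\ge\delta^{1/4}/3.
\]
The covariance determinant of the $J$ terms is at least $|A(0)|^{2J}$, and so their joint density is at most $(3\delta^{-1/4}/\pi)^J$. A ball of squared radius $16\delta J$ in $\mathbb C^J$ has volume $(16\pi\delta J)^J/J!$. Therefore the average of $|y_t|^2$ along the progression is at most $16\delta$ with probability at most $(48e\delta^{3/4})^J$.

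If $[S]_3^2\le4\delta$, the average over all $Jg\ge N/2$ terms is at most $8\delta$. At least half of the progressions then have average at most $16\delta$. By Markov's inequality this has probability at most
\[
 2(48e\delta^{3/4})^J\le\delta^{J/2}\le\delta^{50r}.\qedhere
\]
\end{proof}

Let $\omega=e^{2\pi i/p}$, and let $u_j=p^{-1/2}(\bar\omega^{jk})_{0\le k<p}$, $0\le j<p$, be the Fourier basis of $\mathbb C^p$.

\begin{theorem}\label{thm:inverse}
The matrix $G$ is almost surely invertible, and there are positive random variables $\xi_j$ such that
\[
 G^{-1}\le\sum_{j=0}^{p-1}\xi_j\,u_ju_j^*,\qquad \E\xi_j^8\le C.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: separating the frequencies.} For $|\zeta|=1$, let $\xi(\zeta)\in(0,\infty]$ be defined by
\[
 1/\xi(\zeta)=\inf\big\{[Q]_2^2:\ \deg Q<2p,\ Q(\zeta)=1\big\}.
\]
Replacing $Q(z)$ by $Q(e^{i\theta}z)$ and $\eta$ by $M_\theta\eta$ leaves $[Q]_2$ unchanged. Hence the law of $\xi(\zeta)$ does not depend on $\zeta$. Put $\xi_j=\xi(\omega^j)$.

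The polynomials $R_j(z)=p^{-1}\sum_{k<p}(\bar\omega^jz)^k$ satisfy $R_j(\omega^j)=1$, and $\sum_j|R_j|^2=1$ on the circle. For $v\in\mathbb C^p$ and $P(z)=\sum_kv_kz^k$, inequality \eqref{eq:filter} gives
\[
 v^*Gv=\frac{[P]_1^2}{p}\ge\frac1p\sum_j[R_jP]_2^2
 \ge\sum_j\frac{|P(\omega^j)|^2}{p\,\xi_j}=\sum_j\frac{|u_j^*v|^2}{\xi_j}.
\]
The theorem will therefore follow from
\begin{equation}\label{eq:tail}
 \Prob\big(\xi(1)>\delta^{-2}\big)\le C\delta^{20},\qquad0<\delta\le1.
\end{equation}

\emph{Step 2: reduction to filters of moderate growth.} Let $\zeta_l=e^{2\pi il/(3p)}$ for $-3p/2<l\le3p/2$. Let $\mathcal Q$ be the set of polynomials of degree less than $2p$ with
\[
 Q(1)=1,\qquad |Q(\zeta_l)|\le1+|l|\quad\text{for all }l.
\]
Let $\psi(\delta)$ be the probability that $[Q]_2<\delta$ for some $Q\in\mathcal Q$.

If $\xi(1)>\delta^{-2}$, there is a $Q$ of degree less than $2p$ with $Q(1)=1$ and $[Q]_2<\delta$. Choose $k$ to maximise $|Q(\zeta_k)|/(1+|k|)$. Then $|Q(\zeta_k)|\ge1+|k|$, and
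\[
 |Q(\zeta_k\zeta_l)|\le|Q(\zeta_k)|\,\frac{1+|k|+|l|}{1+|k|}\le|Q(\zeta_k)|(1+|l|).
\]
Thus $Q(\zeta_kz)/Q(\zeta_k)$ belongs to $\mathcal Q$. For the correspondingly modulated noise its seminorm is less than $\delta/(1+|k|)$. Summing over $k$,
\[
 \Prob\big(\xi(1)>\delta^{-2}\big)\le\sum_k\psi\Big(\frac{\delta}{1+|k|}\Big).
\]
It is enough to prove that $\psi(\delta)\le C\delta^{20}$. By monotonicity we may take $\delta=2^{-s}$ with $s$ a large integer. Put $r=\min(s,p)$.

\emph{Step 3: localisation.} Let $b=\lceil p/r\rceil$ and $R(z)=\big(b^{-1}\sum_{k<b}z^k\big)^r$. Then $\deg R<p$, $R(1)=1$, $|R|\le1$ on the circle, and for $l\ne0$,
\[
 |R(\zeta_l)|\le\Big(b\sin\frac{\pi|l|}{3p}\Big)^{-r}\le\Big(\frac{3r}{2|l|}\Big)^r.
\]
For $Q\in\mathcal Q$ put $S=RQ$. Then $\deg S<3p$, $S(1)=1$, and $[S]_3\le[Q]_2$ by \eqref{eq:filter}. Indices with $|l|>6r$ exist only when $r=s$. For these we have $|S(\zeta_l)|\le\tau_l$, where
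\[
 \tau_l=(1+|l|)\,4^{-s}\Big(\frac{6s}{|l|}\Big)^s,\qquad
 \sum_{|l|>6r}\tau_l\le Cs^24^{-s}\le\delta .
\]

\emph{Step 4: a finite net.} We approximate $S$ by a polynomial $S'$ of degree less than $3p$, specified by its values at the points $\zeta_l$. Set $S'(1)=1$, and $S'(\zeta_l)=0$ for $|l|>6r$. For $0<|l|\le6r$, put $\tau_l=\delta/(12r)$ and let $S'(\zeta_l)$ be a nearest point to $S(\zeta_l)$ in $\tau_l(\mathbb Z+i\mathbb Z)$. There are at most $12r$ such indices, and $|S(\zeta_l)|\le7s$ for each. Hence $S'$ belongs to a deterministic set of size at most
\[
 (Cs^2/\delta)^{24r}\le\delta^{-25r}.
\]

The interpolation formula is $S=\sum_lS(\zeta_l)D_l$, with $D_l(z)=(3p)^{-1}\sum_{k<3p}(\bar\zeta_lz)^k$. It gives
\[
 [S-S']_3\le W:=\sum_{l\ne0}\tau_l[D_l]_3 ,
\]
where $W$ does not depend on $Q$. Each $\sqrt p\,(D_l\eta)_t$ is Gaussian with variance $1/3$, so $\E[D_l]_3^{40}\le C$ by Jensen's inequality. Since $\sum_l\tau_l\le2\delta$, we get $\|W\|_{40}\le C\delta$, and so $\Prob(W>\delta^{1/2})\le C\delta^{20}$.

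If $W\le\delta^{1/2}$ and $[Q]_2<\delta$, then $[S']_3\le2\delta^{1/2}$. Lemma~\ref{lem:small} and a union bound now give
\[
 \psi(\delta)\le C\delta^{20}+\delta^{-25r}\delta^{50r}\le C\delta^{20}.
\]
This proves \eqref{eq:tail}.
\end{proof}

\begin{remark}
The variable $1/\xi(\zeta)$ is a version of the spectral estimate of \citet{capon}. Combining a net with a small ball bound is a standard method for random matrices \citep{rudelson}. Steps 2 and 3 give a net whose size is bounded independently of $p$, which is why \eqref{eq:intro} contains no logarithmic factor.
\end{remark}

\begin{corollary}\label{cor:trace}
We have $\big\|\,\|G^{-1}\|\,\big\|_8\le Cp^{1/8}$. Let $A$ be a random matrix with $p$ columns, whose entries are polynomials of degree at most two in jointly Gaussian variables. It may depend on $\eta$. Then
\begin{equation}\label{eq:trace}
 \big\|\tr(AG^{-1}A^*)\big\|_2\le C\,\E\|A\|_{\HS}^2 .
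\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from $\|G^{-1}\|^8\le\sum_j\xi_j^8$. The trace is at most $\sum_j\xi_j|Au_j|^2$. By H\"older's inequality and moment comparison, its $L^2$ norm is at most
\[
 \sum_j\|\xi_j\|_4\,\big\||Au_j|^2\big\|_4\le C\sum_j\E|Au_j|^2=C\,\E\|A\|^2_{\HS}.\qedhere
\]
\end{proof}

\subsection{Fluctuations}

When we apply the Poincar\'e inequality, we write the finitely many Gaussian variables involved as linear functions of a standard real Gaussian vector. A dot denotes the derivative in a unit direction. For any complex linear form $W$ we have $|\dot W|^2\le\E|W|^2$. Bessel's inequality gives $\sum_t\dot\epsilon_t^2\le1$, and each $\eta_t$ occurs in at most $p$ entries of $T$, so
\begin{equation}\label{eq:Tdot}
 \|\dot T\|_{\HS}^2\le p/N\le1 .
\end{equation}
The set $\{\det G=0\}$ is a proper complex algebraic subset of $\mathbb C^m$, and so has real codimension at least two.

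\begin{theorem}\label{thm:white}
For the folded innovations $\eta$,
\[
 \left\|\frac{F(\eta)-\kappa}{p}-\frac1n\sum_{t=1}^n(\epsilon_t^2-1)\right\|_2\le C\frac{\sqrt p}{n}.
\]
\end{theorem}

\begin{proof}
Let $\Psi=F(\eta)-\tr G$. Then $\dot\Psi=2\re\tr\big((G^{-1}-I)T^*\dot T\big)$, and by \eqref{eq:Tdot},
\[
 |\nabla\Psi|^2\le\frac{4p}N\|T(G^{-1}-I)\|^2_{\HS}=\frac{4p}N\tr\big((G-I)G^{-1}(G-I)\big).
\]
Each entry of $G-I$ is an average of $N$ orthonormal random variables, so $\E\|G-I\|^2_{\HS}=p^2/N$. Inequality \eqref{eq:trace} and the Poincar\'e inequality give $\Var\Psi\le Cp^3/N^2$.

Next, $p^{-1}\tr G=\sum_{t\le m}w_t|\eta_t|^2$, with deterministic weights $0\le w_t\le1/N$ that sum to one. Therefore
\[
 \Var\Big(\frac{\tr G}p-\frac1m\sum_{t=1}^m|\eta_t|^2\Big)
 =\sum_{t=1}^m\Big(w_t-\frac1m\Big)^2\le\frac1N-\frac1m\le\frac{p}{Nm}.
\]
Finally, $m^{-1}\sum_{t\le m}|\eta_t|^2=n^{-1}\sum_{t\le n}\epsilon_t^2$. The variable in the theorem has mean zero, so the two variance bounds prove the claim.
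\end{proof}

\section{Excess Entropy and Estimation Error for Stationary Gaussian Processes}

We now compare $F(Z)$, computed from the data, with $F(\eta)$, computed from the innovations. Rescaling the process changes $h$ and $\hat h_{n,p}$ by the same amount, and does not change $E_k$ or $\epsilon_t$. In the two lemmas below we therefore take $\sigma=1$.

\subsection{Upper bound}

The covariance matrix of the data may be arbitrarily ill conditioned. However, we can orthonormalise the columns of $T(Z)$ at a known cost to the determinant, and the resulting matrix is close to $T$.

\begin{lemma}\label{lem:upper}
Let $\sigma=1$ and $U=F(Z)-F(\eta)$. Then
\[
 \E U\le CE_p,\qquad \E\max(U,0)\le C(E_p+p^{1/8}).
\]
\end{lemma}

\begin{proof}
For $0\le j<p$ let
\[
 Y_t^{(j)}=\frac{X_{t-j}-\E[X_{t-j}|X_{t-j-1},\ldots,X_{t-p+1}]}{\sigma_{p-j}},
 \qquad V_t^{(j)}=Y_t^{(j)}-\epsilon_{t-j}.
\]
Both $Y_t^{(j)}$ and $\epsilon_{t-j}$ have variance one, and their covariance is $1/\sigma_{p-j}$. Define
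\[
 \Delta=\frac1{\sqrt{2N}}\big(V^{(j)}_t+iV^{(j)}_{t+m}\big)_{p\le t\le m,\ 0\le j<p}.
\]
Since $1-1/x\le\log x$,
\begin{equation}\label{eq:Delta}
 \E\|\Delta\|_{\HS}^2=\sum_{j=0}^{p-1}\E\big(V_0^{(j)}\big)^2=2\sum_{k=1}^p\Big(1-\frac1{\sigma_k}\Big)\le2E_p .
\end{equation}

By stationarity, the regression coefficients in $Y_t^{(j)}$ do not depend on $t$. Hence $T+\Delta=T(Z)\Gamma$ for a real triangular $p\times p$ matrix $\Gamma$, with $\det\Gamma=\prod_{k\le p}\sigma_k^{-1}=e^{-E_p}$. From \eqref{eq:tangent},
\begin{equation}\label{eq:U}
 U\le2E_p+2L+R,\qquad L=\re\tr(T^+\Delta),\quad R=\tr(\Delta G^{-1}\Delta^*).
\end{equation}
By \eqref{eq:trace} and \eqref{eq:Delta}, $\|R\|_2\le CE_p$. The variable $L$ is square integrable by Corollary~\ref{cor:trace}. We calculate its mean and bound its variance.

\emph{The mean of $L$.} Let $a_{j,k}=\E[V_t^{(j)}\epsilon_{t-k}]$. These numbers are real, do not depend on $t$, and vanish for $k<j$. Also $a_{j,j}=1/\sigma_{p-j}-1\le0$. We project on $\epsilon_1,\ldots,\epsilon_n$, and use $\epsilon_s=(\eta_s+\bar\eta_s)/\sqrt2$ for $1\le s\le m$, to get
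\[
 \sqrt N\,\E[\Delta_{tj}|\eta]=\sum_{s=1}^ma_{j,t-s}\,\eta_s+\frac i2\sum_{s=1}^ma_{j,t+m-s}\,(\eta_s+\bar\eta_s).
\]
The substitution $\eta\mapsto e^{i\phi}M_\theta\eta$ preserves the law of $\eta$, and multiplies $T^+_{jt}$ by $e^{-i\phi-i(t-j)\theta}$. It follows that $\E[T^+_{jt}\bar\eta_s]=0$ for all $s$, and that $\E[T^+_{jt}\eta_s]=0$ unless $s=t-j$. Since $T^+T=I$,
\[
 \E\tr(T^+\Delta)=\sum_j\Big(a_{j,j}+\frac i2a_{j,j+m}\Big)\E\sum_tT^+_{jt}T_{tj}
 =\sum_j\Big(a_{j,j}+\frac i2a_{j,j+m}\Big).
\]
The dependence between the two halves of the sample enters only the imaginary part. Thus $\E L=\sum_ja_{j,j}\le0$.

\emph{The variance of $L$.} The derivative of $T^+$ is $G^{-1}\dot T^*(I-TT^+)-T^+\dot TT^+$, where $I-TT^+$ is an orthogonal projection. We have $\|T^+\|^2=\|G^{-1}\|$ and $\|\Delta T^+\|^2_{\HS}=\|\Delta G^{-1/2}\|_{\HS}^2=R$. By \eqref{eq:Tdot}, the contribution of this derivative to $|\dot L|$ is at most
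\[
 \|\Delta G^{-1}\|_{\HS}+\|T^+\Delta T^+\|_{\HS}\le2\|G^{-1}\|^{1/2}R^{1/2}.
\]

For the contribution of $\dot\Delta$, let $\mu$ be the spectral measure of $X$. In the spectral representation, $V_t^{(j)}$ corresponds to $e^{it\lambda}\varphi_j(\lambda)$ for some $\varphi_j\in L^2(\mu)$. Let $v_\lambda$ be the unit vector $N^{-1/2}(e^{it\lambda})_{p\le t\le m}$. For every deterministic $p\times N$ matrix $A$,
\begin{align*}
 |\tr(A\dot\Delta)|^2\le\E|\tr(A\Delta)|^2
 &=\int\frac{|1+ie^{im\lambda}|^2}{2}\Big|\sum_j\varphi_j(\lambda)(Av_\lambda)_j\Big|^2d\mu(\lambda)\\
 &\le2\|A\|^2\sum_j\int|\varphi_j|^2d\mu\le4\|A\|^2E_p,
\end{align*}
by \eqref{eq:Delta}. The matrix $\dot\Delta$ is not random, so the resulting inequality can be applied pointwise with $A=T^+$.

Together these bounds give $|\nabla L|^2\le C\|G^{-1}\|(R+E_p)$. The Poincar\'e inequality, the Cauchy--Schwarz inequality and Corollary~\ref{cor:trace} then give $\Var L\le Cp^{1/8}E_p$. Hence
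\[
 \E\max(L,0)\le(\Var L)^{1/2}\le C(E_p+p^{1/8}),
\]
and both claims follow from \eqref{eq:U}.
\end{proof}

\subsection{Lower bound}

Reversing this argument would need a bound on the inverse of the sample covariance of the data, which we do not have. We use subharmonicity instead. If an expectation is subharmonic in a complex parameter and constant on the unit circle, then that constant is at least the value at zero. \citet{herman} used this device to bound Lyapunov exponents. Here it removes the dependence in two stages.

\begin{lemma}\label{lem:lower}
If $\sigma=1$, then $\E F(Z)\ge\kappa-CE_p$.
\end{lemma}

\begin{proof}
Identify $\mathbb C^m$ with $\mathbb R^n$ by listing the real parts and then the imaginary parts. Then $Z$ has the law of $\Sigma\eta$, where $\Sigma=(K^{(n)})^{1/2}$. This real linear map can be written as $\Sigma z=Az+B\bar z$, with complex matrices $A$ and $B$.

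Let $J$ be the orthogonal map given by multiplication by $i$. As a real map, $A=\frac12(\Sigma+J^{-1}\Sigma J)$. The real determinant of $A$ is the complex determinant of $AA^*$. By concavity of $\log\det$ on positive definite matrices,
\begin{equation}\label{eq:detA}
 \det(AA^*)\ge\det\Sigma=e^{E_n}\ge1.
\end{equation}

\emph{Step 1: removing the conjugate part.} Replacing $\eta$ by $e^{i\phi}\eta$, and using Lemma~\ref{lem:F}, shows that
\[
 \E F(Z)=\E F(A\eta+e^{-2i\phi}B\bar\eta)\quad\text{for every }\phi.
\]
For fixed $\eta$, the function $\zeta\mapsto F(A\eta+\zeta B\bar\eta)$ is subharmonic. Averaging over $\phi$ gives $\E F(Z)\ge\E F(A\eta)$.

\emph{Step 2: removing the correlations.} Write $AA^*=\Lambda\Lambda^*$, where $\Lambda$ is lower triangular with positive diagonal entries $\ell_1,\ldots,\ell_m$. The vectors $A\eta$ and $\Lambda\eta$ have the same law. The lower triangular matrix $\Lambda(\zeta)$ with entries $\zeta^{t-s}\Lambda_{ts}$, $t\ge s$, is a polynomial in $\zeta$, and $\Lambda(e^{i\theta})=M_\theta\Lambda M_{-\theta}$. By modulation invariance, $\E F(\Lambda(\zeta)\eta)$ is constant on $|\zeta|=1$. Subharmonicity gives
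\[
 \E F(A\eta)\ge\E F(\Lambda(0)\eta)=\E F(\ell_1\eta_1,\ldots,\ell_m\eta_m).
\]

\emph{Step 3: the diagonal entries.} We have
\[
 \ell_t^2=\min\{v^*AA^*v:\ v_t=1,\ v_s=0\text{ for }s>t\},
\]
and $AA^*\le AA^*+BB^*=\E ZZ^*$. Take for $v$ the real coefficients of the error in predicting $X_t$ from $X_1,\ldots,X_{t-1}$. By stationarity $\E|v^*Z|^2=\sigma_t^2$, so $\ell_t\le\sigma_t$. On the other hand, $\sum_t\log\ell_t\ge0$ by \eqref{eq:detA}. Since $\sigma_t\ge1$,
\begin{equation}\label{eq:pivots}
 \sum_{t=1}^m\max(-\log\ell_t,0)\le\sum_{t=1}^m\max(\log\ell_t,0)\le E_m .
\end{equation}

\emph{Step 4: equalising the variances.} Let
\[
 \Phi(x)=\E F(e^{x_1}\eta_1,\ldots,e^{x_m}\eta_m),\qquad x\in\mathbb C^m.
\]
This function is continuous and plurisubharmonic, and depends only on the real parts of the $x_t$. Hence it is convex on $\mathbb R^m$. It is also non-decreasing in each coordinate, because circle means of subharmonic functions increase with the radius.

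Let $\mathbf e_t$ be the $t$th coordinate vector. Then $\Phi(\mathbf e_t)=\E F(\eta+\gamma\mathbf e_t)$, where $\gamma$ is an independent circular complex Gaussian variable of variance $e^2-1$. The matrix $T(\mathbf e_t)$ has at most one non-zero entry in each row and column, so $T(\mathbf e_t)^*T(\mathbf e_t)\le I/N$. Apply \eqref{eq:tangent} with $\Delta=\gamma T(\mathbf e_t)$. The linear term has mean zero, and \eqref{eq:trace} for the identity matrix gives
\[
 \Phi(\mathbf e_t)-\Phi(0)\le\frac{e^2-1}{N}\,\E\tr G^{-1}\le\frac{Cp}{m}.
\]
Consequently, every coordinate of a subgradient of $\Phi$ at zero lies in $[0,Cp/m]$. Combining this with the previous steps and \eqref{eq:pivots},
\[
 \E F(Z)\ge\Phi(\log\ell_1,\ldots,\log\ell_m)\ge\Phi(0)-\frac{Cp}{m}E_m .
\]
Since $\Phi(0)=\kappa$ and $E_m/m\le E_p/p$, the proof is complete.
\end{proof}

\subsection{Error of the estimator}

We can now prove the main result.

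\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every zero mean stationary Gaussian process with $h>-\infty$. If $n$ is even and $1\le p\le n/20000$, then $|\E\hat h_{n,p}-h|\le CE_p/p$, and
\begin{equation}\label{eq:expansion}
 \E\left|\hat h_{n,p}-h-\frac1{2n}\sum_{t=1}^n(\epsilon_t^2-1)\right|
 \le C\left(\frac{E_p}p+\frac1{p^{7/8}}+\frac{\sqrt p}n\right).
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:risk}
 \E|\hat h_n-h|\le C\left(\frac1{\sqrt n}+\frac{E_n}n\right).
\end{equation}
\end{theorem}

\begin{proof}
Take $\sigma=1$. With $U=F(Z)-F(\eta)$,
\[
 \hat h_{n,p}-h=\frac U{2p}+\frac{F(\eta)-\kappa}{2p}.
\]
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $|\E U|\le CE_p$, which is the bound on the bias. They also give
\[
 \E|U|=2\,\E\max(U,0)-\E U\le C(E_p+p^{1/8}).
\]
Together with Theorem~\ref{thm:white}, this proves \eqref{eq:expansion}.

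The average of the innovations in \eqref{eq:expansion} has mean zero and variance $1/(2n)$. Taking $p=\lfloor n/20000\rfloor$ and using $E_p\le E_n$ gives \eqref{eq:risk} for $n\ge20000$. For smaller $n$ we have $\E|\hat h_n-h|\le C+E_1$, which is enough after increasing $C$.
\end{proof}

Since $E_n/n\to0$, the estimator is consistent for every process in the theorem, including those that are not ergodic.

\begin{remark}
The log-periodogram estimator of \citet{davis} does not satisfy \eqref{eq:risk}. Let $n$ be odd and $X_t=\epsilon_t+(-1)^tn\gamma$, where $\gamma$ is an independent $\mathcal N(0,1)$ variable. Then $\sigma=1$ and $E_n=\frac12\log(1+n^3)$, so $\hat h_n$ has error $O(n^{-1/2})$. However, $|\sum_{t\le n}(-1)^te^{it\lambda}|\ge1$ at every Fourier frequency $\lambda$. Each log-periodogram ordinate therefore has mean at least $\log n-C$, and the bias of their average diverges.
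\end{remark}

\section{Optimal convergence rates for entropy rate estimators}

In this section we show that both terms in \eqref{eq:risk} are necessary. An estimator now means any measurable function of $X_1,\ldots,X_n$. We begin with a two-point argument that applies at every process.

\begin{lemma}\label{lem:twopoint}
Let $X$ be a zero mean stationary Gaussian process with $h>-\infty$, and let $n\ge1$. There are two further such processes, $X'$ and $X''$, for which $h_k-h$ is no larger than it is for $X$, for every $k$, with the following property. Every estimator has mean absolute error at least
\[
 \max\left(\frac{h_n-h}2,\ \frac1{8\sqrt n}\right)
\]
at one of $X$, $X'$ and $X''$, where $h_n$ and $h$ refer to $X$.
\end{lemma}

\begin{proof}
Let $X'$ be the Gaussian autoregression of order $n-1$ with the same covariances as $X$ at lags $0,\ldots,n-1$. This is Burg's maximum entropy extension \citep{choi}. Its $k$th conditional entropy is $h_{\min(k,n)}$, and its entropy rate is $h_n$. The observations have the same law under $X$ and $X'$, so the two mean errors sum to at least $h_n-h$.

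Let $X''=e^\tau X$ with $\tau=1/(2\sqrt n)$, which has entropy rate $h+\tau$. The relative entropy of the observations under $X$ with respect to those under $X''$ is $\frac n2(e^{-2\tau}-1+2\tau)\le1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. The two mean errors therefore sum to at least $\tau/2$.
\end{proof}

For a class $\mathcal C$ of zero mean stationary Gaussian processes with finite entropy rates, define the minimax error
\[
 \mathcal R_n(\mathcal C)=\inf_{\hat h}\ \sup_{X\in\mathcal C}\ \E|\hat h-h|.
\]
For a non-increasing sequence $r_k\ge0$, let $\mathcal G(r)$ be the class of all such processes with $h_k-h\le r_k$ for every $k$.

\begin{theorem}\label{thm:minimax}
The following statements hold with absolute constants.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $S\ge0$, if $\mathcal C$ is either $\{E_n\le S\}$ or $\{E_\infty\le S\}$, then
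\[
 c\Big(\frac1{\sqrt n}+\frac Sn\Big)\le\mathcal R_n(\mathcal C)\le C\Big(\frac1{\sqrt n}+\frac Sn\Big).
\]
\item[(ii)] For all $n\ge1$,
\[
 c\Big(\frac1{\sqrt n}+r_n\Big)\le\mathcal R_n(\mathcal G(r))\le C\Big(\frac1{\sqrt n}+\frac1n\sum_{k=1}^nr_k\Big).
\]
In particular, $\mathcal R_n(\mathcal G(r))=O(n^{-1/2})$ if and only if $r_n=O(n^{-1/2})$. For $r_k=k^{-\beta}$ with $\beta>0$, the minimax error is of order $n^{-\min(\beta,1/2)}$.
\item[(iii)] If $r_n=o(n^{-1/2})$, then $\sqrt n\,\mathcal R_n(\mathcal G(r))\to1/\sqrt\pi$.
\end{enumerate}
The upper bounds in (i) and (ii) are attained by $\hat h_n$, which does not depend on $S$ or $r$.
\end{theorem}

\begin{proof}
The upper bounds in (i) and (ii) follow from \eqref{eq:risk}. For the lower bounds, let $a\ge0$ and consider the stationary solution of
\[
 X_t=(1-e^{-2a})^{1/2}X_{t-n}+e^{-a}\epsilon_t .
\]
Any $n$ consecutive values are independent $\mathcal N(0,1)$ variables. Thus $h_k-h=a$ for $k\le n$, $h_k=h$ for $k>n$, and $E_n=E_\infty=na$. Apply Lemma~\ref{lem:twopoint}, with $a=S/n$ for (i) and $a=r_n$ for (ii). All three processes in the lemma belong to the class concerned.

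For (iii), take $p=\lfloor\theta n\rfloor$ with a small fixed $\theta>0$. Uniformly on $\mathcal G(r)$ we have $E_p/p\le p^{-1}\sum_{k\le p}r_k=o(n^{-1/2})$. The variable $(2\sqrt n)^{-1}\sum_{t\le n}(\epsilon_t^2-1)$ is bounded in $L^2$ and converges in law to $\mathcal N(0,1/2)$, so its mean absolute value tends to $1/\sqrt\pi$. By \eqref{eq:expansion},
\[
 \limsup_{n\to\infty}\sqrt n\,\mathcal R_n(\mathcal G(r))\le1/\sqrt\pi+C\sqrt\theta,
\]
and we let $\theta\to0$. Conversely, $\mathcal G(r)$ contains white noise of every variance, a family in which the Fisher information for $h$ is $2$ per observation. The local asymptotic minimax theorem \citep[Theorem 8.11]{vaart} bounds the lower limit from below by $\E|\mathcal N(0,1/2)|=1/\sqrt\pi$.
\end{proof}

\begin{remark}
The boundary for estimation differs from the boundary between finite and infinite mutual information between past and future. The latter concerns the summability of $h_k-h$, and lies at the power $k^{-1}$. The minimax rate does not change until the power $k^{-1/2}$.
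\end{remark}

\section{Entropy rate estimation for LRD processes}

We now apply these results to the question with which we began. For large $n$, let $\tilde h_n$ be the estimator $\hat h_{n,p}$ with $p=\lfloor n/(20000\log n)\rfloor$.

\begin{theorem}\label{thm:clt}
If a zero mean stationary Gaussian process has $h>-\infty$ and $h_k-h=O(k^{-\beta})$ for some $\beta>1/2$, then
\begin{equation}\label{eq:clt}
 \sqrt n\,(\tilde h_n-h)\longrightarrow\mathcal N(0,1/2)\quad\text{in distribution}.
\end{equation}
The hypothesis holds for every spectral density of the form \eqref{eq:lrd} with $0<H<1$ and with $f_0$ positive and H\"older continuous on the circle, of some order $\nu\in(1/4,1]$. In particular, it holds for FGN and for stationary invertible Gaussian ARFIMA processes.
\end{theorem}

\begin{proof}
We may assume that $\beta<1$. Then $E_p/p=O(p^{-\beta})$, the right-hand side of \eqref{eq:expansion} is $o(n^{-1/2})$, and \eqref{eq:clt} follows from the central limit theorem.

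For the second claim, write $\langle\cdot\rangle$ for the average over the circle, $w=2\pi f$, and $\rho(x)=e^x-1-x$. Let $q$ be a positive even trigonometric polynomial of degree at most $k$. By the Fej\'er--Riesz theorem, $q=|P|^2$ for a real polynomial $P$ of degree at most $k$ with $\log P(0)^2=\langle\log q\rangle$. We use $P/P(0)$ as a prediction error filter. With Kolmogorov's formula, this gives
\begin{equation}\label{eq:predict}
 2(h_{k+1}-h)\le\log\langle qw\rangle-\langle\log(qw)\rangle\le\big\langle\rho(\log(qw))\big\rangle .
\end{equation}
There is equality throughout when $P$ is the optimal filter, normalised so that $\langle qw\rangle=1$.

Write $w=w_1w_0$, where $w_1=|1-e^{i\lambda}|^{-2d}$ and $d=H-1/2$. The ARFIMA$(0,d,0)$ process has partial autocorrelations $d/(j-d)$ \citep{hosking}. By the equality case of \eqref{eq:predict} for $w_1$, there is a $q_1$ of degree at most $k$ with
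\[
 \big\langle\rho(\log(q_1w_1))\big\rangle=-\sum_{j>k}\log\Big(1-\frac{d^2}{(j-d)^2}\Big)=O(1/k).
\]
Jackson's approximation theorem, applied to $1/w_0$, gives for large $k$ a positive even $q_0$ of degree at most $k$ with $\sup|\log(q_0w_0)|=O(k^{-\nu})$.

We have $\rho(x+y)=e^y\rho(x)+x(e^y-1)+\rho(y)$ and $\rho(x)\ge c\min(x^2,|x|)$. Hence $\rho(x+y)\le C(\rho(x)+y^2)$ for $|y|\le1$. Using $q=q_1q_0$ in \eqref{eq:predict} now gives $h_{2k+1}-h=O(k^{-1}+k^{-2\nu})$. As $h_k$ is monotone, the hypothesis holds with $\beta=\min(1,2\nu)$.
\end{proof}

The mean is the standard example of a quantity that is hard to estimate under LRD. It does not have to be known here.

\begin{corollary}\label{cor:mean}
Suppose that the process has an unknown constant mean, and apply the estimators to the $n-1$ differences $X_{t+1}-X_t$. Then \eqref{eq:risk} remains valid for $n\ge2$, with $h$ and $E_n$ those of the original process. So does \eqref{eq:clt}, under the other hypotheses of Theorem~\ref{thm:clt}.
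\end{corollary}

\begin{proof}
Take $\sigma=1$. The differenced process has mean zero. It has the same entropy rate, by Kolmogorov's formula, since $\langle\log|1-e^{i\lambda}|\rangle=0$. Let $E'_p$ be its excess entropy.

The map from $X_1,\ldots,X_{p+1}$ to $X_1$ and the $p$ differences has determinant one. The conditional variance of $X_1$ given these differences is $1/\Theta$, where $\Theta=\mathbf 1^{\mathsf T}(K^{(p+1)})^{-1}\mathbf 1$. Hence $2E'_p=2E_{p+1}+\log\Theta$.

Let $\alpha_j$ be the partial autocorrelations. The Durbin--Levinson recursion \citep{brockwell} gives $\sigma_{j+1}^2=\sigma_j^2(1-\alpha_j^2)$, and shows that the coefficients of the prediction error filter of order $k$ sum to $\prod_{j\le k}(1-\alpha_j)$. Thus $\sum_{j\le p}j\alpha_j^2\le2E_p$, and
\[
 \Theta=\sum_{k=0}^p\sigma_{k+1}^{-2}\prod_{j=1}^k(1-\alpha_j)^2
 \le(p+1)\exp\sum_{j=1}^p\Big(j\alpha_j^2+\frac1j\Big).
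\]
Therefore $E'_p\le2E_{p+1}+\log(p+1)+1/2$. After division by $p$, the additional terms are $o(n^{-1/2})$ for both choices of $p$, and Theorem~\ref{thm:main} gives both claims.
\end{proof}

\section{Conclusion}

In this paper we have linked the convergence of the conditional entropy of a stationary Gaussian process to the accuracy with which its entropy rate can be estimated. Whenever the entropy rate is finite, a single estimator has mean absolute error at most a constant times $n^{-1/2}+E_n/n$. This is the minimax order on classes of bounded excess entropy. For FGN and ARFIMA processes, long range dependence changes neither the rate nor the asymptotic variance, although the mutual information between past and future is infinite.

Several questions remain. We have made no attempt to optimise the constants, and the restriction $p\le n/20000$ comes from the proof of Theorem~\ref{thm:inverse} rather than from any practical consideration. The two bounds in Theorem~\ref{thm:minimax}(ii) agree in order for power laws, but can differ for irregular sequences $r_k$, and we do not determine the minimax error in that case. Our argument controls the mean absolute error and not the mean squared error. It also depends on the symmetries of Gaussian noise, so further ideas would be needed for non-Gaussian processes.

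\end{document}
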